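# A BENIGN AVERAGE FOR NONCONVEX FUNCTIONS: TRANSFORMATIONS WITHOUT SPURIOUS LOCAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hare [SIAM J. Optim., 20 (2009), pp. 650–666] extended the proximal average to nonconvex functions. His transformation has stable values and gradients, but it can create local minimizers. We determine when this can be avoided. Two proper, lower semicontinuous, level-bounded functions on $\mathbb{R}^n$, $n\ge 2$, are the ends of an epi-continuous path of smooth, level-bounded, strict saddle functions with a single local minimizer if and only if all their sublevel sets are connected. The minimizer can be made to move along a line segment. This follows from an approximation theorem for any number of parameters and finitely many prescribed, smoothly moving minimizers. Once its other basins are filled, every continuous, locally uniformly level-bounded family can be approximated, on arbitrarily large balls, by a smooth family of strict saddle functions with exactly the prescribed local minimizers. The proof uses linear elliptic equations.

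**Key words.** proximal average, Moreau envelope, spurious local minimizer, strict saddle, epi-convergence, parametric optimization, supersolution

**AMS subject classifications.** Primary: 90C26, 90C31; Secondary: 49J53, 35J25, 57R45

## 1. Introduction

All objective functions in this work are defined on $\mathbb{R}^n$ with $n\ge2$, and "smooth" means $C^\infty$. A function $f$ is *level-bounded* if all its sublevel sets $\{f\le\alpha\}$ are bounded.

Bauschke, Lucet, and Trienis [1] used the proximal average to deform one convex function into another. Hare [12] carried the construction over to nonconvex functions. Write $q(x)=|x|^2$, and let
$$
e_rf(x):=\inf_y\Big\{f(y)+\frac r2|y-x|^2\Big\}
$$
be the Moreau envelope. With $\mu:=\lambda(1-\lambda)$, Hare's *NC-proximal average* is
$$
\mathcal{PA}_r(x,\lambda):=\sup_z\Big\{(1-\lambda)e_rf_0(z)+\lambda e_rf_1(z)-\frac{r+\mu}{2}|x-z|^2\Big\}.\tag{1}
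$$

**Theorem 1.1** (see [12, Thm. 4.6 and Cor. 4.8]). *Let $f_0,f_1$ be proper and lower semicontinuous (lsc), and suppose that both become convex when a multiple of $q$ is added. For $r$ large, $\mathcal{PA}_r(\cdot,i)=f_i$ for $i=0,1$. For $\lambda\in(0,1)$, $\mathcal{PA}_r$ is $C^{1+}$ in $x$, and both $\mathcal{PA}_r$ and its gradient are locally Lipschitz in $\lambda$.*

This theorem concerns the functions, and it leaves open what happens to the problem of minimizing them. A convex average never has spurious local minimizers, and its solution set is studied in [11]. Nonconvex averages were developed further in [13] and [5], and Hare and Planiden [13] observed that the minimizers of (1) can jump. Example 2.5 shows that (1) can split one minimizer into two even when each $f_i$ is smooth and has a single critical point.

We ask whether this is a defect of the formula or an obstruction to every transformation. The natural target is the class of *strict saddle* functions, whose critical points are either nondegenerate local minimizers or have a direction of negative curvature. This is the class on which local methods are known to succeed [9, 20]. We call such a function *benign* if it also grows at infinity in the sense of Definition 2.1, and we call its local minimizers *wells*. We prove three results.

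1. Let $F(x,\lambda)$ be continuous and level-bounded in $x$, locally uniformly in a parameter $\lambda$ of any dimension. Prescribe finitely many distinct points that move smoothly with $\lambda$, and fill every basin of $F$ that contains none of them. The result can be approximated on arbitrarily large balls by a smooth benign family with exactly the prescribed wells (Theorem 4.1).

2. Two proper, lsc, level-bounded functions are the epi-limits at the ends of a benign path with prescribed smooth wells if and only if every component of each of their sublevel sets contains a well (Theorem 4.2). For one well, the condition is that the sublevel sets be connected (Corollary 4.3). No smoothness or prox-regularity of the ends is needed.

3. A benign family over a compact submanifold of parameters extends to all parameters whenever its wells do (Theorem 4.4). In particular, any two benign functions with equally many wells are joined by a benign path that is smooth up to its ends.

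The benign functions do not form a convex set, but they are covered by convex sets, each consisting of strict supersolutions of one elliptic operator. We use operators of the form $\operatorname{div}(e^{-k\phi}A\nabla\,\cdot\,)$, where $\phi$ is close to $F$. If $u$ is the solution with unit source that vanishes near the wells, then $k^{-1}\log u$ has no local minimizer away from the wells, and for large $k$ it is close to the filled function.

Several ideas have precedents. The necessity of connected sublevel sets is close to the result of Josz et al. [16] on limits of functions without spurious minimizers. Filling basins is the reconstruction operation of mathematical morphology [21]. Calabi [3] characterized the closed one-forms that are harmonic for some metric, harmonic potentials are used to avoid local minimizers in path planning [6], and Floater and Gotsman [7] morph tilings by averaging the linear systems that define them. Our estimate for $u$ uses the test function and Harnack methods of metastability theory [14, 2].

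In differential topology, critical points are removed from generic families by the methods of Cerf [4] and Igusa [15]. Laudenbach [18] removes superfluous extrema from paths of functions in dimension at least three, and Gay and Kirby [8] treat further families with few parameters. The existence of a path between two Morse functions in item 3 should therefore be regarded as essentially known. We know of no earlier result that covers every dimension and every number of parameters, with uniform approximation and nonsmooth data. When saddles are forbidden altogether, the problem involves diffeomorphism groups of discs; see Kvalheim [17].

Section 2 introduces benign families and the filling operation. Section 3 contains the elliptic estimates. The three results are proved in section 4, and section 5 discusses their limits and some open questions.

## 2. Benign functions and flooding

We write $B(x,t)$ for an open ball, $\bar B(x,t)$ for its closure, $B_t=B(0,t)$, and $F_\lambda=F(\cdot,\lambda)$. Gradients and Hessians are taken in $x$.

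The parameter space $\Lambda$ is a smooth manifold. A *well system* $p$ on $\Lambda$ consists of $m\ge1$ smooth maps $p_1,\dots,p_m:\Lambda\to\mathbb{R}^n$ whose values are distinct at each $\lambda$. We put $S(\lambda)=\{p_1(\lambda),\dots,p_m(\lambda)\}$.

A function $F:\mathbb{R}^n\times\Lambda\to\mathbb{R}$ is *admissible* if it is continuous and level-bounded in $x$ locally uniformly in $\lambda$. The latter means that, for each $\alpha$, every parameter has a neighborhood on which the sets $\{F_\lambda\le\alpha\}$ lie in one bounded set.

**Definition 2.1** (benign function). A smooth function $g:\mathbb{R}^n\to\mathbb{R}$ is *benign with wells* $p_1,\dots,p_m$ if

- (B1) $\nabla g(p_j)=0$ and $\nabla^2g(p_j)$ is positive definite for each $j$;
- (B2) at every other critical point, $\nabla^2g$ has a negative eigenvalue;
- (B3) $g$ is level-bounded, and $\langle\nabla g(x),x\rangle>0$ outside some ball.

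A *benign family with wells $p$* is a smooth function $G$ on $\mathbb{R}^n\times\Lambda$ such that each $G_\lambda$ is benign with wells $p_j(\lambda)$, and the ball in (B3) can be chosen locally uniformly in $\lambda$.

The wells are the only local minimizers of a benign function. A benign family is admissible, since an inequality $G_\lambda>\alpha$ on a large sphere persists for nearby parameters and then holds outside that sphere.

By a *continuum* we mean a nonempty compact connected set.

**Definition 2.2** (flooding). Let $f$ be proper, lsc, and level-bounded, and let $S$ be finite and nonempty. The *flooding* of $f$ relative to $S$ is
$$
\hat f(x):=\inf\Big\{\sup_\Gamma f:\ \Gamma\text{ a continuum},\ x\in\Gamma,\ \Gamma\cap S\ne\emptyset\Big\}.
$$
We say that $f$ *drains to $S$* if $\hat f=f$. For a family $F$, we write $\hat F(\cdot,\lambda)$ for the flooding of $F_\lambda$ relative to $S(\lambda)$.

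Clearly $f\le\hat f$, and $\hat f\le g$ for every majorant $g$ of $f$ that drains to $S$.

**Lemma 2.3** (limits of continua). *Let $f$ be proper, lsc, and level-bounded. Suppose that $\liminf f_\nu(z_\nu)\ge f(z)$ whenever $z_\nu\to z$. Let $\Gamma_\nu$ be continua with $\limsup_\nu\sup_{\Gamma_\nu}f_\nu\le\alpha<\infty$, and let $x_\nu,y_\nu\in\Gamma_\nu$ converge to $x,y$. Then $x$ and $y$ lie in one component of $\{f\le\alpha\}$.*

*Proof.* Every cluster point of a sequence $z_\nu\in\Gamma_\nu$ lies in $\{f\le\alpha\}$. Choose an open ball that contains this compact set. For large $\nu$, the continuum $\Gamma_\nu$ meets the ball and misses its boundary, so it lies in the ball. A subsequence converges in the Hausdorff metric, and its limit is a continuum in $\{f\le\alpha\}$ containing $x$ and $y$. ∎

We will twice use the following standard fact.

(T) *If a component of a compact set $K$ misses a closed set $H$, then it lies in a compact, relatively open subset $K_1$ of $K$ that also misses $H$.*

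**Lemma 2.4** (properties of flooding). *Let $f$ be proper, lsc, and level-bounded.*

i. *The infimum defining $\hat f(x)$ is attained. Thus $f$ drains to $S$ if and only if every component of every sublevel set of $f$ meets $S$.*

ii. *If all local minimizers of $f$ in $\operatorname{dom}f$ belong to $S$, then $f$ drains to $S$. In particular, a benign function drains to its wells.*

iii. *If $f$ is the epi-limit of functions $f_\nu$ that drain to $S_\nu$, and $S_\nu\to S$ in the Hausdorff metric, then $f$ drains to $S$.*

iv. *If $F$ is admissible, then $\hat F$ is continuous.*

*Proof.* For i, apply Lemma 2.3 with $f_\nu=f$ to a minimizing sequence of continua.

For ii, suppose that a component of $K=\{f\le\alpha\}$ misses $S$. Take $K_1$ from (T) with $H=S$. A minimizer of $f$ on $K_1$ is a local minimizer of $f$ outside $S$.

For iii, let $x\in\operatorname{dom}f$, and choose $x_\nu\to x$ with $f_\nu(x_\nu)\to f(x)$. Join $x_\nu$ to $S_\nu$ by a continuum in $\{f_\nu\le f_\nu(x_\nu)\}$, and apply Lemma 2.3 along a subsequence.

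For iv, lower semicontinuity follows from Lemma 2.3. For upper semicontinuity, take an optimal continuum joining $\bar x$ to $p_j(\bar\lambda)$, and attach the segments $[\bar x,x]$ and $[p_j(\bar\lambda),p_j(\lambda)]$. ∎

**Example 2.5** (the NC-proximal average creates minimizers). Let $e$ be a unit vector, and put
$$
f_0(x)=\log(1+|x+4e|^2),\qquad f_1(x)=\log(1+|x-4e|^2).
$$
Each function is benign, is $1$-Lipschitz, has one critical point, and has Hessian at least $-\frac14I$. Using $f_i(x)-\frac1{2r}\le e_rf_i(x)$ and $e_rf_i(z)\le f_i(x)+\frac r2|z-x|^2$ in (1), we obtain
$$
(1-\lambda)f_0+\lambda f_1-\frac1{2r}\le\mathcal{PA}_r(\cdot,\lambda)\le(1-\lambda)f_0+\lambda f_1 .
$$
Let $r\ge1$. On the hyperplane $e^\perp$ the average is at least $\log17-\frac12>2.3$. At one of the points $\pm4e$ it is at most $\frac12\log65<2.1$, and for $\lambda=\frac12$ this holds at both. Hence $\mathcal{PA}_r(\cdot,\frac12)$ has a local minimizer on each side of $e^\perp$, and no continuous path of global minimizers leads from $-4e$ to $4e$.

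## 3. Supersolutions at low temperature

Several quantities must be chosen smoothly in $\lambda$. Suppose that a condition on a positive number holds for all sufficiently large values, or for all sufficiently small values, locally uniformly in $\lambda$. A partition of unity then gives a smooth positive function of $\lambda$ that satisfies it. We use this without further comment, and we often omit the argument $\lambda$.

Throughout this section, fix an admissible $F$, a well system $p$, and smooth positive functions $\eta,D,R,\rho$ of $\lambda$. Fix also a smooth function $\phi$ and a smooth field $A$ of symmetric positive definite matrices on $\mathbb{R}^n\times\Lambda$. We assume the following.

- (D1) $|\phi-F|<\eta$.
- (D2) $D\ge|p_j|+1$ for all $j$, $R\ge D+2$, and $F_\lambda(x)>\max_{\bar B_D}F_\lambda$ for $|x|\ge R-1$.
- (D3) $\rho\le\frac13$, the balls $\bar B(p_j,3\rho)$ are disjoint, and $F_\lambda$ oscillates by less than $\eta$ on each of them.
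- (D4) $A=I$ for $|x|\ge R-1$.

Put
$$
\Omega_\lambda:=B_R\setminus\bigcup_j\bar B(p_j,\rho),\qquad E_\lambda:=\bar B_{R-1}\setminus\bigcup_jB(p_j,2\rho).
$$
For $k\ge4$, put
$$
\kappa:=k-\sqrt k,\qquad a:=e^{-k\phi}A,\qquad Lu:=\operatorname{div}(a\nabla u).
$$
We consider the boundary value problem
$$
-Lu=1\ \text{ in }\Omega_\lambda,\qquad u=0\ \text{ on each }\partial B(p_j,\rho),\qquad\Big\langle a\nabla u,\frac x{|x|}\Big\rangle=1\ \text{ on }\partial B_R.\tag{2}
$$
Its weak form states that, for Lipschitz functions $w$ vanishing on the inner spheres,
$$
\int_{\Omega_\lambda}\langle a\nabla u,\nabla w\rangle=\int_{\Omega_\lambda}w+\int_{\partial B_R}w.\tag{3}
$$

**Lemma 3.1** (properties of the solution). *Problem (2) has a unique solution $u$. It is jointly smooth in $(x,\lambda,k)$ for $x\in\bar\Omega_\lambda$, and it is positive off the inner spheres. Moreover, $\langle\nabla u,x-p_j\rangle>0$ on $\partial B(p_j,\rho)$, and $\langle\nabla u,x\rangle>0$ on $\partial B_R$.*

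*Proof.* The Lax–Milgram theorem gives a unique weak solution. The two boundary conditions are imposed on different components of the boundary, so $u$ is smooth on $\bar\Omega_\lambda$ by elliptic regularity [10, Chaps. 6 and 8].

For $\lambda$ near $\bar\lambda$, pull (2) back to $\bar\Omega_{\bar\lambda}$ by a smooth family of diffeomorphisms. For each $l\ge2$ we obtain a smooth family of isomorphisms from $C^{l,1/2}(\bar\Omega_{\bar\lambda})$ onto the corresponding space of data. Inversion is smooth, so $u$ is jointly smooth.

The inequality on $\partial B_R$ follows from (2) and (D4). It rules out a minimum of $u$ on that sphere, and $Lu<0$ rules out an interior minimum. Hence $u>0$ off the inner spheres. Hopf's lemma [10, Lem. 3.4] gives the remaining inequality. ∎

**Lemma 3.2** (the solution recovers the flooding). *For all sufficiently large $k$, locally uniformly in $\lambda$,*
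$$
\kappa^{-1}\log u\ge\hat F-5\eta\ \text{ on }E_\lambda,\qquad\kappa^{-1}\log u\le\hat F+5\eta\ \text{ on }E_\lambda\cap\bar B_D.\tag{4}
$$

*Proof.* By compactness, it suffices to prove each inequality in a neighborhood of a given pair $(\bar x,\bar\lambda)$, with $\bar x$ in the stated set. Put $h=\hat F(\bar x,\bar\lambda)$ and $\bar\eta=\eta(\bar\lambda)$. Below, $(x,\lambda)$ is close to $(\bar x,\bar\lambda)$ and $k$ is large. The constants $C$ do not depend on $x$, $\lambda$, or $k$.

Let $B=B(x,1/k)$. The ball $B(x,4/k)$ lies in $\Omega_\lambda$. On that ball, the eigenvalues of the matrix field $e^{k\phi(x,\lambda)}a$ lie between two fixed positive constants. The weak Harnack inequality and the local maximum principle [10, Thms. 8.17 and 8.18] therefore give
$$
\int_Bu\le C|B|\inf_Bu,\qquad\sup_Bu\le C\Big(\inf_Bu+e^{k\phi(x,\lambda)}\Big).\tag{5}
$$
The first inequality has no source term because $u$ is a nonnegative supersolution of the homogeneous equation.

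*The lower bound.* Let
$$
K=\{F_{\bar\lambda}\le h-2\bar\eta\}\cup\{\bar x\},\qquad H=\bigcup_j\bar B\big(p_j(\bar\lambda),\rho(\bar\lambda)\big).
$$
The component of $\bar x$ in $K$ misses $H$. This is clear if $F_{\bar\lambda}(\bar x)>h-2\bar\eta$, because $\bar x$ is then isolated in $K$. Otherwise, suppose that the component met one of the balls. By (D3), their union would be a continuum joining $\bar x$ to a well, on which $F_{\bar\lambda}\le h-\bar\eta$. This contradicts the definition of $h$.

Take $K_1$ from (T). Choose a smooth, compactly supported $\psi$ that equals $1$ near $K_1$ and vanishes near $(K\setminus K_1)\cup H$. The support of $\nabla\psi$ misses $K$. By (D1) and continuity, the following hold for all nearby $(x,\lambda)$ and large $k$:

- $\phi_\lambda>h-3\bar\eta$ on the support of $\nabla\psi$;
- $\psi=0$ near the balls $\bar B(p_j,\rho)$;
- $\psi=1$ on $B$.

With $\xi=\nabla\psi-\psi\nabla u/u$, we have
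$$
\langle a\nabla u,\nabla(\psi^2/u)\rangle=\langle a\nabla\psi,\nabla\psi\rangle-\langle a\xi,\xi\rangle .
$$
Taking $w=\psi^2/u$ in (3) therefore gives
$$
\int_B\frac1u\le\int_{\Omega_\lambda}\langle a\nabla\psi,\nabla\psi\rangle\le Ce^{-k(h-3\bar\eta)} .
$$
By the Cauchy–Schwarz inequality and (5),
$$
|B|^2\le\int_Bu\int_B\frac1u\le C|B|\,u(x)\,e^{-k(h-3\bar\eta)} .
$$
Thus
$$
u(x)\ge C^{-1}k^{-n}e^{k(h-3\bar\eta)}.\tag{6}
$$

*The upper bound.* Now let $|\bar x|\le D(\bar\lambda)$. The ball $\bar B_D$ is a continuum containing $\bar x$ and the wells, so $h\le\max_{\bar B_D}F_{\bar\lambda}$. By Lemma 2.4 i, some continuum $\Gamma\subset\{F_{\bar\lambda}\le h\}$ joins $\bar x$ to a well $p_j(\bar\lambda)$. By (D2), $\Gamma\subset B_{R-1}$.

Cover $\Gamma$ by finitely many small open balls centered on $\Gamma$. Their union $W$ is connected. If the balls are small enough, then for all nearby $\lambda$ we have
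$$
\bar W\subset B_R\cap\{\phi_\lambda<h+\bar\eta\},
$$
and some fixed ball $B'\subset W$ lies in $B(p_j,\rho)$. Applying Poincaré's inequality along chains of overlapping balls gives $\int_Ww^2\le C\int_W|\nabla w|^2$ for all Lipschitz $w$ that vanish on $B'$.

Let $t=\inf_Bu>0$. Put $w=\min\{u,t\}$, extended by zero to the balls $B(p_j,\rho)$. Equation (3) gives
$$
\int_{\Omega_\lambda}\langle a\nabla w,\nabla w\rangle\le Ct .
$$
Since $B\subset W$ and $w=t$ on $B$,
$$
|B|t^2\le\int_Ww^2\le C\int_W|\nabla w|^2\le Ce^{k(h+\bar\eta)}t .
$$
This bounds $t$. As $\phi(x,\lambda)<h+\bar\eta$, the second inequality in (5) now yields
$$
u(x)\le Ck^ne^{k(h+\bar\eta)}.\tag{7}
$$

Finally, $k/\kappa\to1$ and $(\log k)/\kappa\to0$ as $k\to\infty$. The functions $\hat F$ and $\eta$ are continuous, so (6) and (7) imply (4). ∎

The solution is defined only on $\bar\Omega_\lambda$. We next extend it to $\mathbb{R}^n$ and place it in a convex set of benign functions.

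**Lemma 3.3** (a convex set of benign functions). *Let $k:\Lambda\to[4,\infty)$ be smooth. There is a smooth function $\delta$ on $\Lambda$, with $0<2\delta<\rho$, that has the following property. Let $\mathcal C_\lambda$ be the set of smooth positive functions $V$ on $\mathbb{R}^n$ such that*

- (C1) *$LV<0$ wherever $|x|\le R-2\delta$ and $|x-p_j|\ge\rho+2\delta$ for all $j$;*
- (C2) *for each $j$, $\nabla V(p_j)=0$, $\nabla^2V(p_j)$ is positive definite, and $\langle\nabla V,x-p_j\rangle>0$ for $0<|x-p_j|\le\rho+2\delta$;*
- (C3) *$V$ is level-bounded, and $\langle\nabla V,x\rangle>0$ for $|x|\ge R-2\delta$.*

*Then $\mathcal C_\lambda$ is convex, and its members are benign with wells $p_j(\lambda)$. Moreover, there is a smooth function $U$ on $\mathbb{R}^n\times\Lambda$ with $U_\lambda\in\mathcal C_\lambda$ and $U_\lambda=u$ on $E_\lambda$.*

*Proof.* Convexity is clear. A critical point of $V\in\mathcal C_\lambda$ other than a well must lie in the region of (C1). At such a point,
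$$
e^{-k\phi}\operatorname{tr}(A\nabla^2V)=LV<0,
$$
so $\nabla^2V$ has a negative eigenvalue. Hence $V$ is benign.

By Lemma 3.1, we can choose $\delta$ so small that
$$
\langle\nabla u,x-p_j\rangle>0\ \text{ for }\rho\le|x-p_j|\le\rho+2\delta,\qquad\langle\nabla u,x\rangle>0\ \text{ for }R-2\delta\le|x|\le R.
$$
Then choose smooth positive functions $b$ and $b'$ of $\lambda$ such that
$$
\begin{aligned}
w_j&:=b\,(1+|x-p_j|^2)\le u&&\text{for }\rho+\delta\le|x-p_j|\le\rho+2\delta,\\
w_0&:=b'(1+|x|^2)\ge u&&\text{for }R-2\delta\le|x|\le R .
\end{aligned}
$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$
\chi_j=\chi\Big(\frac{|x-p_j|-\rho}{\delta}\Big)\quad(j\ge1),\qquad\chi_0=\chi\Big(\frac{R-|x|}{\delta}\Big).
$$
Define $U=u$ in the region of (C1). Define $U=\chi_ju+(1-\chi_j)w_j$ on $B(p_j,\rho+2\delta)$ for $j\ge1$, and by the same formula with $j=0$ for $|x|>R-2\delta$. This function is smooth and positive, it equals $u$ on $E_\lambda$, and it satisfies (C1).

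Let a prime denote the radial derivative about $p_j$, or about the origin when $j=0$. In each transition annulus,
$$
U'=\chi_ju'+(1-\chi_j)w_j'+\chi_j'\,(u-w_j).
$$
The first two terms have a positive sum. The last term is nonnegative, because its factors are both nonnegative for $j\ge1$ and both nonpositive for $j=0$. Where $\chi_j=0$ we have $U=w_j$. This proves (C2) and (C3). ∎

## 4. Stability of minimizers under benign transformations

We can now prove the approximation theorem.

**Theorem 4.1** (benign approximation). *Let $F$ be admissible, let $p$ be a well system on $\Lambda$, and let $\varepsilon:\Lambda\to(0,\infty)$ be continuous. There is a benign family $G$ with wells $p$ such that*

i. *$|G(x,\lambda)-\hat F(x,\lambda)|\le\varepsilon(\lambda)$ whenever $|x|\le1/\varepsilon(\lambda)$;*

ii. *$G\ge\min\{\hat F-\varepsilon,\ 1/\varepsilon\}$ everywhere.*

*Suppose in addition that $Z\subset\Lambda$ is closed, and that $F$ is a benign family with wells $p$ over an open set $N\supset Z$. Then we may also require that*

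iii. *$G_\lambda=F_\lambda$ for all $\lambda\in Z$.*

*Proof.* The first statement is the case $Z=N=\emptyset$. After decreasing $\varepsilon$, we may assume that it is smooth and at most $1$. Put $\eta=\varepsilon/10$. Choose a closed neighborhood $N'\subset N$ of $Z$, and a smooth function $s:\Lambda\to[0,1]$ with $s=0$ on $Z$ and $s=1$ outside $N'$.

*Step 1: choice of the data.* Choose $\phi$ satisfying (D1), with $\phi_\lambda=F_\lambda$ for $\lambda\in N'$. This is possible because $F$ is smooth over $N$. Next choose $D\ge1/\varepsilon$, then $R$, and then $\rho$, so that (D2) and (D3) hold and
$$
F>1+1/\varepsilon\quad\text{for }|x|\ge R-1.\tag{8}
$$
For $\lambda\in N'$ we also require that
$$
\langle\nabla F,x\rangle>0\ \text{ for }|x|\ge R-1,\qquad\nabla^2F\text{ is positive definite on each }\bar B(p_j,3\rho).\tag{9}
$$
All these conditions hold for large $R$ and small $\rho$, locally uniformly in $\lambda$.

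Consider the closed set
$$
\Sigma=\{(x,\lambda):\lambda\in N',\ x\in\bar\Omega_\lambda,\ \nabla\phi(x,\lambda)=0\}.
$$
By (9), it lies in $\{|x|<R-1\}$. At each of its points, (B2) provides a vector $v$ with $\langle\nabla^2\phi\,v,v\rangle<0$. For small $t>0$, the constant matrix $A=vv^{T}+tI$ satisfies $\operatorname{tr}(A\nabla^2\phi)<0$ in a neighborhood of that point. We take this neighborhood inside $\{|x|<R-1\}$.

Combine these matrices by a partition of unity, using $I$ on the complement of $\Sigma$. The resulting field $A$ satisfies (D4), and
$$
\operatorname{tr}(A\nabla^2\phi)<0\quad\text{on }\Sigma.\tag{10}
$$

*Step 2: choice of $k$.* Since $\kappa-k=-\sqrt k$,
$$
L(e^{\kappa\phi})=\kappa e^{-\sqrt k\,\phi}\Big(\operatorname{div}(A\nabla\phi)-\sqrt k\,\langle A\nabla\phi,\nabla\phi\rangle\Big).
$$
On $\Sigma$, the divergence equals the trace in (10), so it is negative near $\Sigma$. Away from $\Sigma$, the second term dominates for large $k$. By compactness,
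$$
L(e^{\kappa\phi})<0\ \text{ on }\bar\Omega_\lambda\quad\text{for }\lambda\in N'\tag{11}
$$
for all sufficiently large $k$, locally uniformly in $\lambda$. Fix a smooth function $k(\lambda)\ge4$ for which both (4) and (11) hold.

*Step 3: averaging.* Take $\mathcal C_\lambda$ and $U$ from Lemma 3.3. By (9) and (11), $e^{\kappa\phi_\lambda}\in\mathcal C_\lambda$ for $\lambda\in N'$. Outside $N'$ we have $s=1$. Hence
$$
V:=(1-s)e^{\kappa\phi}+sU
$$
satisfies $V_\lambda\in\mathcal C_\lambda$ for every $\lambda$.

Composition with a scalar function of positive derivative preserves (B1), (B2), and the sign of radial derivatives. Therefore
$$
G^0:=\kappa^{-1}\log V
$$
is a benign family with wells $p$. It equals $F$ over $Z$.

The estimates (4) also hold with $G^0$ in place of $\kappa^{-1}\log u$. This is immediate where $s=1$. Where $s<1$, we have $\phi_\lambda=F_\lambda=\hat F_\lambda$ by Lemma 2.4 ii, and on $E_\lambda$ the function $G^0$ lies between $\phi$ and $\kappa^{-1}\log u$.

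*Step 4: the values near the wells.* Put $c_j=\phi(p_j,\lambda)$. On $\bar B(p_j,3\rho)$, the flooding lies between $F$ and the maximum of $F$ over that ball. Thus (D1) and (D3) give $|\hat F-c_j|<2\eta$ there. By Step 3,
$$
|G^0-c_j|<7\eta\quad\text{for }2\rho\le|x-p_j|\le3\rho .
$$
Let $\Theta:\mathbb{R}\to(-8,8)$ be smooth, with $\Theta'>0$ and $\Theta(t)=t$ for $|t|\le7$. Define
$$
G:=c_j+\eta\,\Theta\big((G^0-c_j)/\eta\big)\ \text{ on }B(p_j,3\rho),\qquad G:=G^0\ \text{ elsewhere}.
$$
The two formulas agree on the annuli, so $G$ is smooth. As in Step 3, it is a benign family with wells $p$.

On each ball $B(p_j,3\rho)$ we now have $|G-\hat F|<10\eta=\varepsilon$. Together with Step 3, this proves i, and it proves ii for $|x|\le R-1$.

The function $G_\lambda$ is level-bounded and has no local minimizer in $\{|x|>R-1\}$. Its minimum over $\{|x|\ge R-1\}$ is therefore attained on the sphere $|x|=R-1$. By Step 3 and (8), this minimum exceeds $1/\varepsilon$. This completes the proof of ii.

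Finally, let $\lambda\in Z$. Then $G^0=F=\phi$, and $|F-c_j|<\eta$ on $B(p_j,3\rho)$. So $\Theta$ changes nothing, and iii holds. ∎

The flooding cannot be replaced by anything smaller, since every benign majorant of $F_\lambda$ with wells $S(\lambda)$ also majorizes $\hat F_\lambda$. If each $F_\lambda$ already drains to $S(\lambda)$, then $G$ approximates $F$ itself.

We now apply Theorem 4.1 to the NC-proximal average.

**Theorem 4.2** (benign transformation). *Let $f_0$ and $f_1$ be proper, lsc, and level-bounded, and let $p$ be a well system that is smooth on $[0,1]$. The following are equivalent.*

(a) *The function $f_0$ drains to $S(0)$, and $f_1$ drains to $S(1)$.*

(b) *There is a benign family $G$ over $(0,1)$, with wells $p$, such that $G_\lambda$ epi-converges to $f_0$ as $\lambda\downarrow0$ and to $f_1$ as $\lambda\uparrow1$.*

*In this case, with $\mu=\lambda(1-\lambda)$, one can choose $G_\lambda$ within $\mu$ of the flooding of $\mathcal{PA}_r(\cdot,\lambda)$ on $\bar B_{1/\mu}$. Here $r=\mu^{-1/3}$. Alternatively, $r$ may be any positive constant for which both $f_i+\frac r2q$ are convex.*

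*Proof.* That (b) implies (a) follows from Lemma 2.4 ii and iii.

Assume (a), and let $F(x,\lambda)=\mathcal{PA}_r(x,\lambda)$ for $0<\lambda<1$, with either choice of $r$. Each $f_i$ is bounded below, so $e_rf_i(z)$ is finite and jointly continuous in $(r,z)$ [19, Thm. 1.25]. For $y_i\in\operatorname{dom}f_i$ and $\bar y=(1-\lambda)y_0+\lambda y_1$, we have
$$
(1-\lambda)e_rf_0(z)+\lambda e_rf_1(z)\le(1-\lambda)f_0(y_0)+\lambda f_1(y_1)+\frac{r\mu}2|y_0-y_1|^2+\frac r2|z-\bar y|^2.
$$
Since $\mu>0$, the supremum in (1) can be restricted, locally in $(x,\lambda)$, to a bounded set of $z$. Hence $F$ is continuous. Maximizing over $z$ also gives
$$
F(x,\lambda)\le(1-\lambda)f_0(y_0)+\lambda f_1(y_1)+\frac{r\mu}2|y_0-y_1|^2+\frac{r(r+\mu)}{2\mu}|x-\bar y|^2.\tag{12}
$$

Taking $z=x$ in (1) gives
$$
F\ge(1-\lambda)e_rf_0+\lambda e_rf_1.\tag{13}
$$
If $e_rf_i(x)\le\alpha$, then $x$ lies within $\sqrt{2(\alpha-\inf f_i)/r}$ of $\{f_i\le\alpha\}$. Therefore $F$ is admissible. Let $G$ be given by Theorem 4.1 with $\varepsilon=\mu$. By symmetry, it remains to consider $\lambda\downarrow0$.

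Let $x_\lambda\to x$. We claim that $\liminf F(x_\lambda,\lambda)\ge f_0(x)$. If $r=\mu^{-1/3}$, this follows from (13), since $f_1$ is bounded below and $e_rf_0\uparrow f_0$ as $r\uparrow\infty$. If $r$ is constant, fixing $z$ in (1) shows that the lower limit is at least
$$
\sup_z\Big\{e_rf_0(z)-\frac r2|x-z|^2\Big\}.
$$
This equals $f_0(x)$ when $f_0+\frac r2q$ is convex [19, Ex. 11.26]. The claim and Theorem 4.1 ii give
$$
\liminf G(x_\lambda,\lambda)\ge f_0(x).
$$

For the opposite inequality, fix $x\in\operatorname{dom}f_0$ and $y_1\in\operatorname{dom}f_1$. By (a), a continuum $\Gamma\subset\{f_0\le f_0(x)\}$ joins $x$ to some $p_j(0)$. The continuum
$$
\Gamma_\lambda=\Gamma\cup p_j([0,\lambda])
$$
joins $x$ to $p_j(\lambda)$. Each of its points lies within $O(\lambda)$ of some $y_0\in\Gamma$, and hence within $O(\lambda)$ of the corresponding $\bar y$. By (12),
$$
\hat F(x,\lambda)\le\sup_{\Gamma_\lambda}F_\lambda\le(1-\lambda)f_0(x)+O\big((1+r^2)\lambda\big).
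$$
For both choices of $r$, the right side tends to $f_0(x)$. Theorem 4.1 i now gives $\limsup G(x,\lambda)\le f_0(x)$. This proves epi-convergence. ∎

**Corollary 4.3** (one minimizer). *Let $f_0$ and $f_1$ be proper, lsc, and level-bounded. They are the ends of an epi-continuous path whose intermediate members are benign with one well if and only if all their sublevel sets are connected.*

*In that case, choose any $x_i\in\operatorname{argmin}f_i$. The path can be taken jointly smooth in $(x,\lambda)$ for $0<\lambda<1$, with $(1-\lambda)x_0+\lambda x_1$ as its only local minimizer.*

*Proof.* If the sublevel sets of $f_i$ are connected, then $f_i$ drains to $\{x_i\}$, and Theorem 4.2 applies.

Conversely, a benign function with one well has compact connected sublevel sets, by Lemma 2.4. Let $x,y\in\{f_0\le\alpha\}$, and let $G$ be the path. Choose $\lambda_\nu\downarrow0$ and recovery sequences $x_\nu\to x$, $y_\nu\to y$. Apply Lemma 2.3 to the smallest sublevel set of $G_{\lambda_\nu}$ that contains both $x_\nu$ and $y_\nu$. It shows that $\{f_0\le\alpha\}$ is connected. The same argument applies to $f_1$. ∎

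When the given functions are themselves benign, part iii of Theorem 4.1 gives smoothness up to the ends of the path. It does so for any number of parameters.

**Theorem 4.4** (extension of benign families). *Let $p$ be a well system on $\Lambda$, and let $Z\subset\Lambda$ be a compact submanifold without boundary. Every benign family over $Z$ with wells $p|_Z$ extends to a benign family over $\Lambda$ with wells $p$.*

*Proof.* Let $F^0$ be the given family, and let $\pi$ be a smooth retraction of a neighborhood of $Z$ onto $Z$. Choose a smooth, compactly supported function $\beta$ on $\mathbb{R}^n$ with $\beta(0)=1$. Take its support so small that $\beta(p_i(\lambda)-p_j(\lambda))=0$ for $i\ne j$ and $\lambda$ near $Z$. Put
$$
\Psi_\lambda(x)=x+\sum_j\beta\big(x-p_j(\lambda)\big)\big(p_j(\pi\lambda)-p_j(\lambda)\big).
$$
For $\lambda$ near $Z$, the map $\Psi_\lambda-I$ is a contraction, so $\Psi_\lambda$ is a diffeomorphism. It is the identity outside a fixed ball, and it sends $p_j(\lambda)$ to $p_j(\pi\lambda)$. For $\lambda\in Z$ it is the identity everywhere.

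Thus $F^1(x,\lambda)=F^0(\Psi_\lambda(x),\pi\lambda)$ is a benign family with wells $p$ over a neighborhood of $Z$. Let $\tau:\Lambda\to[0,1]$ be smooth, compactly supported in this neighborhood, and equal to $1$ near $Z$. The function $F=\tau F^1+(1-\tau)q$ is admissible. Apply Theorem 4.1 iii. ∎

**Corollary 4.5** (smooth benign averages).

i. *Any two benign functions with the same number of wells are the members at $\lambda=0$ and $\lambda=1$ of a benign family over $\mathbb{R}$.*

ii. *Let $f_1,\dots,f_l$ be benign, each with a single well $x_i$. There is a benign family over $\{\lambda\in\mathbb{R}^l:\sum_i\lambda_i=1\}$ that equals $f_i$ at the $i$th unit vector and whose only local minimizer is $\sum_i\lambda_ix_i$.*

iii. *A benign family over the unit sphere of $\mathbb{R}^d$ extends to a benign family over $\mathbb{R}^d$ if and only if its well system extends.*

*Proof.* Apply Theorem 4.4, taking for $Z$ the set $\{0,1\}$, the set of unit coordinate vectors, and the sphere, respectively. In i, a suitable well system exists because the space of ordered lists of $m$ distinct points in $\mathbb{R}^n$ is connected for $n\ge2$. ∎

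## 5. Conclusions

The new local minimizers of the NC-proximal average come from its formula. For proper, lsc, level-bounded functions, the only obstruction to a benign transformation with prescribed wells is a component of a sublevel set that contains no well. When there is no such component, flooding the average and solving a linear elliptic equation produce a transformation whose local minimizers are nondegenerate and follow the prescribed paths. For benign data, Theorem 4.4 shows that the wells are the only obstruction to interpolation, however many parameters are involved.

Saddles cannot be excluded from Theorem 4.1. For example, a strict local maximizer of $\hat F_\lambda$ forces a local maximizer on every sufficiently close smooth approximation. The theorem guarantees that each critical point other than a well has a direction of negative curvature.

These are existence results. The construction involves choices and a boundary value problem in $n$ variables, so it is not an efficient algorithm. We have not estimated $k$, or the amount of negative curvature at the saddles. It would be useful to know which geometric assumptions on the sublevel sets keep these quantities polynomial in the dimension.

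Two further questions remain. First, when the ends in Theorem 4.2 are nonsmooth, our proof gives no uniform lower bound on $\nabla^2G_\lambda$ as $\lambda$ approaches $0$ or $1$. If both $f_i+\frac r2q$ are convex, can the smooth transformation be chosen with such a bound? It would then be prox-regular with compatible parameterization, in the sense of [12], on the closed interval. Second, problems with continuous symmetries have manifolds of minimizers. It is natural to seek an equivariant form of Theorem 4.1 in which the wells are compact submanifolds.
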